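\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Cor}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}

\begin{document}

\title{Finite-Time Steering by Slow Switching: A Heymann Lemma for Bracket-Generating Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when a nonlinear plant can be steered exactly, in finite time, by slow switching between modes none of which is asymptotically stable. We consider smooth, bracket-generating control-affine systems of dimension at least two, with open convex input constraints. We prove that such a system is controllable if and only if a smooth static feedback makes it conservative, meaning that the closed loop preserves a positive smooth density of finite mass and flux. The classical sufficient condition of a recurrent drift is therefore necessary, up to feedback. If the plant is controllable and one input vector field vanishes nowhere, the feedback can be chosen so that this input alone, with arbitrarily small amplitude, controls the plant. This extends Heymann's lemma to global nonlinear controllability. If the constraints also exclude finite escape times, then two fixed smooth feedbacks steer any state to any other under \emph{every} prescribed dwell time. For switched systems with given smooth, bracket-generating modes, we obtain a linear necessary and sufficient controllability condition with one density per mode. Adding a locally finite-time stable mode to a controllable family yields global finite-time stability, with a signal that depends on the initial state. No bound on the steering time is claimed.
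\end{abstract}

\begin{IEEEkeywords}
Switched Systems; Controllability; Dwell Time; Finite-Time Stability; Invariant Densities.
\end{IEEEkeywords}

\section{Introduction}
A switched controller consists of a few feedback laws and a rule that selects among them. Such a controller can accomplish tasks that none of its laws accomplishes alone. Its cost is measured by the number of laws, the number of actuators that have to be switched, and the rate of switching. This paper studies how small these three quantities can be when the task is to reach arbitrary targets exactly and in finite time. For background on switched systems, see \cite{liberzon}.

\subsection{Stabilization by switching}
Switching laws are commonly derived from multiple or piecewise smooth Lyapunov functions \cite{zhao,lu}. Sliding motions must then be either excluded or analyzed separately. The authors in \cite{ancona,goebel} stabilize general asymptotically controllable systems by patchy and hybrid feedback, and nearly time-optimal patchy feedback is constructed in \cite{ancona2}. These designs use a locally finite family of laws built for one target, and they do not meet a prescribed dwell time.

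For finite-time stability (FTS) in the sense of \cite{bhat}, Garg and Panagou \cite{garg} give conditions under which a switched or hybrid system tolerates unstable modes. Their signals may depend on the initial state, must be non-Zeno, and must respect a dwell time in a distinguished FTS mode. That mode is responsible for convergence, and the effect of the other modes is bounded through multiple Lyapunov functions. Recent results on finite- and fixed-time stabilization concern switched linear systems, in continuous time under dwell-time conditions \cite{labbadi} and in discrete time under arbitrary switching \cite{picchiotti}.

The framework of \cite{garg} suggests reversing the roles of the modes. Can the non-convergent modes do all of the global work, under an arbitrary dwell time? If so, for which plants, and with how many modes? These are questions about controllability.

\subsection{Controllability and recurrence}
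For systems with drift, the Lie algebra rank condition gives accessibility \cite{sj,krener}, but it does not give controllability. The standard additional hypothesis is recurrence. Lobry \cite{lobry} treats conservative vector fields on compact manifolds, and Bonnard \cite{bonnard} shows that a bracket-generating system with recurrent drift is controllable; see also \cite[Chapter 8]{agrachev}. Recurrence of the drift is far from necessary, as the double integrator shows.

\subsection{Related work on reducing inputs and modes}
Heymann's lemma \cite{heymann} states that if $(A,B)$ is controllable and $Bb\neq0$, then $(A+BK,Bb)$ is controllable for some $K$. A nonlinear reduction to one input is studied in \cite{tsinias}. To our knowledge, the existing nonlinear results concern rank conditions, and so leave global controllability open. Levitt and Sussmann \cite{levitt} prove that every connected manifold carries a controllable pair of vector fields. Their fields are chosen freely. They need not be closed loops of a given plant, and no dwell time is imposed.

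\subsection{Contributions}
We consider smooth, bracket-generating control-affine plants of dimension at least two, with open convex input constraints that may depend on the state. The drift is arbitrary, and the state space need not be compact.

\textbf{Controllability is conservativity up to feedback}: The plant is controllable if and only if some smooth admissible feedback has a conservative closed loop. This is a converse to the theorems of Lobry and Bonnard.

\textbf{A global nonlinear Heymann lemma}: Suppose that the plant is controllable and that an input vector field $g$ has no zeros. Then one smooth feedback makes the plant controllable through $g$ alone, by bang-bang inputs of any amplitude, however small.

\textbf{Two modes for all targets and all dwell times}: Suppose in addition that admissible closed loops have no finite escape time. Then two smooth feedbacks, which differ only along $g$, steer any state to any other by arbitrarily slow switching. The pair depends on neither the target nor the dwell time.

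\textbf{Switched systems with given modes}: Smooth bracket-generating modes form a controllable family if and only if one linear equation has a positive integrable solution, consisting of one density per mode. A locally FTS mode added to such a family gives global FTS, with the signal chosen according to the initial state.

\subsection{Organization}
Section \ref{sec main} recalls the classical tools, and then states, proves and discusses the main result, Theorem \ref{thm main}. Section \ref{sec switched} treats given modes and FTS. Section \ref{sec examples} contains two examples, and Section \ref{sec conclusions} concludes. The lemmas are proved in the appendices.

\section{Controllability by Slow Switching}\label{sec main}

\subsection{Preliminaries}
The state space $M$ is a connected smooth manifold without boundary, of dimension $n\geq2$. We fix a complete Riemannian metric on $M$; such a metric always exists. Norms of tangent vectors, integrals and divergences refer to this metric. In particular, $M$ can be any connected open subset of $\mathbb R^n$. Smooth means $C^\infty$. The local flow of a vector field $F$ is denoted by $\phi_F^t$, and $\ri\conv S$ is the relative interior of the convex hull of $S$.

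A \emph{family} $\mathcal F$ is a set of smooth vector fields, each defined on an open subset of $M$. We write $\mathcal F(x)$ for the set of values at $x$ of the members defined there. The family is \emph{bracket generating} at $x$ if its members and their iterated Lie brackets span $T_xM$. It has \emph{step at most $r$} at $x$ if brackets of length at most $r$ suffice. For a finite family, both properties depend only on the module that it generates over the smooth functions near $x$. When no point is named, the property is required everywhere.

\begin{Definition}
(\textbf{Controllability}): A family is controllable if any state can be joined to any state by finitely many forward arcs of its members. It is controllable with dwell time $t_d\geq0$ if all the arcs can be chosen to last longer than $t_d$.
\end{Definition}

\begin{Definition}
(\textbf{Conservative vector field}): A smooth vector field $X$ on $M$ is conservative if there is a smooth function $\rho>0$ such that
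\begin{equation}
\dv(\rho X)=0,\qquad \int_M\rho\,(1+|X|)<\infty .
\end{equation}
\end{Definition}

We use three classical facts. In the first two, $\mathcal F$ is bracket generating.
\begin{itemize}
\item[(F1)] (Krener \cite{krener,agrachev}) For each $x\in M$, there are $F_1,\dots,F_n\in\mathcal F$ and a point of $(0,\infty)^n$ at which the map $\tau\mapsto\phi_{F_n}^{\tau_n}\circ\dots\circ\phi_{F_1}^{\tau_1}(x)$ has rank $n$.
\item[(F2)] (Chow--Rashevskii \cite{agrachev}) A nonempty set that is invariant under all members of $\mathcal F$, in both time directions, equals $M$.
\item[(F3)] (Bony \cite{bony}) Let $A$ be closed. Call $p=d\psi(x)$ an \emph{outer normal} at $x\in A$ if $\psi$ is smooth and $\psi|_A$ has a local maximum at $x$. Then $A$ is forward invariant under a smooth field $F$ if and only if $p(F(x))\leq0$ for all outer normals at points of the domain of $F$.
\end{itemize}

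A point $x$ is \emph{recurrent} for $X$ if its trajectory is defined on $\mathbb R$ and $\phi_X^{t_j}(x)\to x$ for some $t_j\to\infty$. The next result is also classical. Appendix \ref{app classical} proves it in the form needed here.

\begin{Theorem}[cf.\ \cite{lobry,bonnard}]\label{thm classical}
If $X$ is conservative, then almost every point is recurrent for $X$. If, in addition, $\mathcal F$ is bracket generating and $X(x)\in\ri\conv\mathcal F(x)$ for all $x\in M$, then $\mathcal F$ is controllable.
\end{Theorem}

In particular, a conservative mode has no asymptotically stable equilibrium.

\subsection{Main result}
We consider the plant
\begin{equation}\label{plant}
\dot x=f(x)+G(x)u,\qquad u\in U(x)\subset\mathbb R^m,
\end{equation}
where $f$ and the columns $g_1,\dots,g_m$ of $G$ are smooth vector fields on $M$. The sets $U(x)$ are nonempty and convex, and $\{(x,u)\;|\;u\in U(x)\}$ is open. The choice $U(x)=\mathbb R^m$ is allowed.

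The plant is called controllable if the family of fields $f+Gu$, with $u$ constant and with domain $\{x\;|\;u\in U(x)\}$, is controllable. This is controllability by piecewise constant inputs. A feedback $k:M\to\mathbb R^m$ is \emph{admissible} if it is smooth and $k(x)\in U(x)$ for all $x$.

\begin{Assumption}\label{as rank}
The fields $f,g_1,\dots,g_m$ are bracket generating.
\end{Assumption}

Since $U(x)$ is open, this is equivalent to the family of the plant being bracket generating. Every controllable real-analytic plant satisfies it \cite{sj}.

\begin{Assumption}\label{as input}
For some smooth $b:M\to\mathbb R^m$, the vector field $g=Gb$ vanishes nowhere.
\end{Assumption}

This is the counterpart of the condition $Bb\neq0$ in Heymann's lemma. It holds if one column of $G$ has no zeros.

\begin{Assumption}\label{as complete}
For every admissible feedback $k$, all trajectories of $f+Gk$ are defined on $\mathbb R$.
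\end{Assumption}

This holds if $M$ is compact. It also holds if the speeds $|f(x)+G(x)u|$, $u\in U(x)$, are bounded by an affine function of the distance from $x$ to a fixed point.

A \emph{flow box} $(Q,K)$ is a chart $Q$ with coordinates $(y,w)\in\mathbb R\times\mathbb R^{n-1}$, ranging over an open cube centered at $0$, in which $g=\partial_y$, together with a smaller concentric closed cube $K$. Under Assumption \ref{as input}, every point is the center of arbitrarily small flow boxes.

Four lemmas precede the main theorem. The first one thickens a closed trajectory into a smooth stationary flow of mass.

\begin{Lemma}\label{lem loop}
Let $\mathcal F$ be bracket generating and controllable, let $F\in\mathcal F$, and let $z$ be in the domain of $F$. Then there are $F_1,\dots,F_L\in\mathcal F$ with $F_L=F$, and smooth functions $\rho_j\geq0$ with compact support in the domain of $F_j$, such that
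\begin{equation}\label{eq loop}
\sum_{j=1}^L\dv(\rho_jF_j)=0,\qquad \rho_L(z)>0 .
\end{equation}
\end{Lemma}

\begin{Lemma}\label{lem div}
Let Assumption \ref{as rank} hold, and let $O\subset M$ be open and connected. For every smooth function $q$ with compact support in $O$ and $\int q=0$, there are smooth $\rho:M\to\mathbb R$ and $\mu:M\to\mathbb R^m$, with compact support in $O$, such that $\dv(\rho f+G\mu)=q$.
\end{Lemma}

\begin{Lemma}\label{lem rank}
Let Assumptions \ref{as rank} and \ref{as input} hold.
\begin{itemize}
\item[(a)] Let $E$ be the closed set on which $f,g_1,\dots,g_m$ are all multiples of $g$. Each trajectory of $g$ meets $E$ only at isolated times.
\item[(b)] For each flow box $(Q,K)$, there is an integer $d$ with the following property. For any smooth $\rho>0$ and $\mu$, and for almost every polynomial $P:\mathbb R\to\mathbb R^m$ of degree at most $d$, the two fields $\rho f+G(\mu+P(y))$ and $g$ are bracket generating at every point of $K$.
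\end{itemize}
\end{Lemma}

\begin{Lemma}\label{lem dwell}
Let $X_1,X_2$ be complete conservative vector fields that are bracket generating on an open set $S$. Suppose that every trajectory of $X_1$ lies in $S$ for a dense set of times. Then $\{X_1,X_2\}$ is controllable with every dwell time.
\end{Lemma}

\noindent Appendices \ref{app loop}--\ref{app dwell} contain the proofs.

\begin{Theorem}\label{thm main}
Under Assumption \ref{as rank}, the following are equivalent:
\begin{itemize}
\item[(i)] The plant \eqref{plant} is controllable.
\item[(ii)] There is an admissible feedback $k$ such that $X=f+Gk$ is conservative.
\end{itemize}
Under Assumptions \ref{as rank} and \ref{as input}, they are also equivalent to:
\begin{itemize}
\item[(iii)] There is a feedback $k$ as in (ii) such that, for every smooth $\delta:M\to(0,\infty)$, the single-input system
\begin{equation}\label{single}
\dot x=X(x)+v\,g(x)
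\end{equation}
is controllable by switching between $v=\delta(x)$ and $v=-\delta(x)$.
\end{itemize}
Under Assumptions \ref{as rank}--\ref{as complete}, they are also equivalent to:
\begin{itemize}
\item[(iv)] There are admissible feedbacks $k$ and $k+\kappa b$, with $\kappa$ a smooth scalar function, whose closed loops $X_1$ and $X_2$ are both conservative and form a family that is controllable with every dwell time.
\end{itemize}
In the last case, the same $k$ serves in (iii) and (iv), and $|\kappa|$ can be made smaller than any prescribed positive continuous function.
\end{Theorem}

\begin{proof}
Each of (iii) and (iv) contains (ii). Since $f(x)+G(x)U(x)$ is convex and relatively open, (ii) implies (i) by Theorem \ref{thm classical}. It remains to derive (ii)--(iv) from (i).

For a smooth pair $\zeta=(\rho,\mu):M\to\mathbb R\times\mathbb R^m$, define the \emph{flux}
\begin{equation}
J_\zeta=\rho f+G\mu .
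\end{equation}
We call $\zeta$ \emph{stationary} if $\dv J_\zeta=0$. This condition is linear in $\zeta$. A \emph{cycle} is a stationary pair with compact support; no sign condition is imposed on it. Let
\[
\Gamma(x)=\{(\rho,\mu)\;|\;\rho>0,\ \mu/\rho\in U(x)\}.
\]
These sets are open convex cones, so that $\Gamma(x)+\overline{\Gamma(x)}\subset\Gamma(x)$, and their graph is open. A stationary pair is \emph{positive} if $\zeta(x)\in\Gamma(x)$ for all $x$ and $\int(\rho+|J_\zeta|)<\infty$. A positive pair gives the admissible feedback $k=\mu/\rho$, whose closed loop $J_\zeta/\rho$ is conservative.

\emph{Step 1: a conservative feedback.}
Apply Lemma \ref{lem loop} at a point $z$ to the family of the plant, and write $F_j=f+Gu_j$. Then $(\sum_j\rho_j,\sum_j\rho_ju_j)$ is a cycle. Its value at each $x$ lies in $\Gamma(x)\cup\{0\}$, and it is nonzero near $z$. Choose countably many such cycles without a common zero. Add them with positive weights that decrease fast enough for the series to converge in $C^\infty$ on compact sets, and for $\int(\rho+|J_\zeta|)$ to be finite. The sum is a positive pair $\zeta_0$. This proves (ii).

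From now on, Assumption \ref{as input} is in force.

\emph{Step 2: local cycles.}
Let $(Q,K)$ be a flow box, and let $(\rho_*,\mu_*)$ be any smooth pair on $Q$. We claim that some cycle supported in $Q$ equals
\begin{equation}\label{eq local}
(\rho_*,\ \mu_*+hb)
\end{equation}
near $K$, where $h$ is a smooth function vanishing on $\{y=0\}$.

The equation $\dv(hg)=-\dv(\rho_*f+G\mu_*)$ is a linear ordinary differential equation in $y$. Solve it on $Q$ with $h(0,w)=0$. Then \eqref{eq local} is stationary on $Q$. Multiply it by a cutoff that has compact support in $Q$ and equals $1$ near $K$. The divergence of the resulting flux has zero integral and compact support in $Q\setminus K$. This set is connected because $n\geq2$. Subtracting the pair given by Lemma \ref{lem div} on $Q\setminus K$ proves the claim.

In particular, a cycle can take any prescribed value at a given point and be supported in any given neighborhood of that point.

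\emph{Step 3: random superposition.}
Let $\zeta_0$ be a positive pair, and let $\zeta_j=(\rho_j,\mu_j)$, $j\geq1$, be any sequence of cycles. Choose $\epsilon_j>0$ so small that:
\begin{itemize}
\item $\zeta_0(x)+2^{j+1}\epsilon_j\zeta_j(x)\in\Gamma(x)$ for all $x$;
\item $\sum_j\epsilon_j\zeta_j$ converges absolutely in $C^\infty$ on compact sets;
\item $\sum_j\epsilon_j\int(|\rho_j|+|J_{\zeta_j}|)<\infty$.
\end{itemize}
For all $c_j\in[0,\epsilon_j]$, the pair
\begin{equation}\label{eq random}
\begin{split}
\zeta&=\zeta_0+\sum_{j\geq1}c_j\zeta_j\\
&=\tfrac12\zeta_0+\sum_{j\geq1}2^{-j-1}\big(\zeta_0+2^{j+1}c_j\zeta_j\big)
\end{split}
\end{equation}
is then positive. We draw the $c_j$ independently and uniformly.

The map $c\mapsto\zeta$ is continuous from the compact cube $\prod_j[0,\epsilon_j]$ into $C^\infty$. Each exceptional event below is the projection to this cube of a $\sigma$-compact set, and so is measurable. By Fubini's theorem, it has probability zero if its sections in some fixed finite group of coefficients are null for all values of the other coefficients.

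\emph{Step 4: reduction to one input.}
Take countably many flow boxes whose cubes $K$ cover $M$. For each box, let $d$ be as in Lemma \ref{lem rank}(b), and list the cycles \eqref{eq local} with $(\rho_*,\mu_*)=(0,P(y))$, where $P$ runs through a basis of the polynomials of degree at most $d$. Using Step 2, add countably many cycles so that the values $\zeta_j(x)$ span $\mathbb R\times\mathbb R^m$ at every $x$. Form \eqref{eq random}, and write $J=J_\zeta$. We claim that, almost surely:
\begin{itemize}
\item[(P1)] the fields $J$ and $g$ are bracket generating on $M$;
\item[(P2)] the open set $\{J\neq0\}$ is connected.
\end{itemize}

For (P1), fix a box, and fix all coefficients except those of its polynomial cycles. Let $(\rho,\mu)$ be the positive pair obtained when the latter coefficients are zero. Near $K$,
\[
J=\rho f+G(\mu+P(y))+hg,
\]
where the free coefficients are the coordinates of $P$. The term $hg$ does not change the module generated by $J$ and $g$. By Lemma \ref{lem rank}(b), (P1) fails on $K$ with probability zero. There are only countably many boxes.

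For (P2), we first show that any two points are joined by a piecewise smooth path that meets $E$ at finitely many parameter values. Given $x$, Lemma \ref{lem rank}(a) provides a time $t$ and a ball $B$ around $\phi_g^t(x)$ that misses $E$. Every $x'$ near $x$ satisfies $\phi_g^t(x')\in B$. Hence $x$ and $x'$ are joined by two arcs of $g$ and a path in $B$, and this path has the required property. Being joined in this way is thus an equivalence relation with open classes. Since $M$ is connected, there is only one class.

Fix such a path $\gamma$. If $\gamma(t_0)\notin E$, then two fluxes $J_{\zeta_i},J_{\zeta_j}$ are linearly independent along $\gamma$ on a compact interval around $t_0$. When the other coefficients are fixed, the pairs $(c_i,c_j)$ for which $J(\gamma(t))=0$ for some $t$ in this interval lie on a piecewise smooth curve. They therefore form a null set. Countably many such intervals cover the parameters with $\gamma(t)\notin E$. At each of the finitely many remaining points, some $J_{\zeta_j}$ is nonzero, and at most one value of $c_j$ makes $J$ vanish there. Hence, almost surely, $J$ has no zero on $\gamma$.

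Apply this to paths from one base point to the points of a countable dense set. Almost surely, $\{J\neq0\}$ contains a dense connected subset, which gives (P2).

Fix a positive pair $(\rho,\mu)$ that satisfies (P1) and (P2), and put $k=\mu/\rho$ and $X=J/\rho$. For every smooth $\delta>0$, the fields $X\pm\delta g$ generate the same module as $J$ and $g$, and their midpoint $X$ is conservative. Theorem \ref{thm classical} gives (iii).

\emph{Step 5: the second mode.}
Let $\delta>0$ be continuous. Regard \eqref{single} as a new plant, with the constraints $|v|<\delta(x)$ and $k(x)+vb(x)\in U(x)$. By (P1), it satisfies Assumptions \ref{as rank} and \ref{as input}. In this step, pairs and cycles refer to this plant, so that their second component $\mu$ is scalar. The pair $(\rho,0)$ is positive. Let $Z=\{X=0\}$. The two modes must not share an equilibrium, so we begin by making $\kappa$ positive on $Z$.

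For each $z\in Z$, there is a cycle with
\begin{equation}\label{eq sign}
\mu(z)>0,\qquad \mu\geq0\ \text{ on }Z .
\end{equation}
To see this, take a flow box centered at $z$, with volume element $\omega\,dy\,dw$. By Lemma \ref{lem rank}(a), applied to \eqref{single}, the points $(\pm a,0)$ lie outside $Z$ for some small $a>0$. Choose compactly supported smooth functions $\chi(y)\geq0$ and $\psi(w)\geq0$ with $\chi(0)=\psi(0)=1$. Take $\chi'$ supported so close to $\pm a$, and $\psi$ so close to $0$, that the support of $\chi'\psi$ misses $Z$. The function $\mu_*=\chi\psi/\omega$ satisfies $\dv(\mu_*g)=\chi'\psi/\omega$. This divergence has zero integral and compact support in $M\setminus Z$, which is connected by (P2). Lemma \ref{lem div} therefore corrects $(0,\mu_*)$ to a cycle without changing it on $Z$. This proves \eqref{eq sign}.

List countably many cycles \eqref{eq sign} whose sets $\{\mu>0\}$ cover $Z$. For each member $B$ of a countable base of $M\setminus Z$, add countably many cycles supported in $B$ whose sets $\{\mu\neq0\}$ cover $B$; these exist by Step 2. Form the random pair \eqref{eq random} from this list, starting from $(\rho,0)$, and call it $(\hat\rho,\hat\mu)$. Almost surely all $c_j$ are positive, and then $\hat\mu>0$ on $Z$.

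Suppose that $\hat\mu$ vanishes on a nontrivial time interval along a nonconstant trajectory of $X$. Then there are a point $x$ and rational times $t_0,\dots,t_n$ such that the points $\phi_X^{t_l}(x)$ are distinct, lie outside $Z$, and satisfy
\begin{equation}\label{eq vanish}
\hat\mu\big(\phi_X^{t_l}(x)\big)=0,\qquad l=0,\dots,n .
\end{equation}
By the choice of the list, there are indices $j_0,\dots,j_n$ for which the matrix with entries $\mu_{j_i}(\phi_X^{t_l}(x))$ is diagonal and invertible.

Fix the times and the indices, for which there are countably many choices, and fix all other coefficients. On the open set of points $x$ where the matrix is defined and invertible, \eqref{eq vanish} determines $(c_{j_0},\dots,c_{j_n})\in\mathbb R^{n+1}$ as a smooth function of $x$. Its image is null because $\dim M=n$. Hence, almost surely, there is no such time interval.

Fix coefficients with both properties, and put $\kappa=\hat\mu/\hat\rho$. Then $|\kappa|<\delta$, the feedback $k+\kappa b$ is admissible, and $X_1=X$ and $X_2=X+\kappa g$ are conservative. They are bracket generating on $S=\{\kappa\neq0\}$. Every trajectory of $X_1$, constant or not, lies in $S$ for a dense set of times. Under Assumption \ref{as complete}, both fields are complete, and Lemma \ref{lem dwell} gives (iv).
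\end{proof}

\begin{Remark}
For all sufficiently small functions $\delta$, the feedbacks $k\pm\delta b$ in (iii) are admissible. Two admissible modes therefore suffice for controllability without Assumption \ref{as complete}. That assumption is used only to meet the dwell time.
\end{Remark}

\subsection{Discussion on the main result}

\textbf{Intuitive explanation of the proof}: A controllable plant has closed trajectories through every point. Place a steady stream of particles on these loops, and let $k(x)$ be the average input of the particles passing through $x$. Since the plant is affine in the input, the closed loop transports the particle density exactly as the loops do, and so preserves it. This density can then be perturbed locally until one input generates all directions. Finally, a conservative mode returns close to almost every state that it leaves. It can therefore be kept active for as long as the dwell time demands.

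\textbf{Comparison with earlier results}: For an unconstrained linear plant, (iii) follows from Heymann's lemma by placing distinct poles on the imaginary axis. Theorem \ref{thm main} shows that this conclusion does not depend on linearity. Compared with \cite{levitt}, the two modes in (iv) respect the drift, the input directions and the constraints of a given plant, as well as every dwell time. Compared with \cite{ancona,goebel,ancona2}, they are independent of the target. Those works, in turn, need only controllability to one target, and they provide feedback switching rules.

\textbf{Origin of the methods}: Adding thickened loops to obtain an invariant volume goes back to Calabi \cite{calabi} and Sullivan \cite{sullivan}, for cones of directions with nonempty interior. The velocity sets of \eqref{plant} usually have empty interior, so a tube around a loop need not consist of trajectories. Lemma \ref{lem loop} overcomes this by varying the switching times. For compact $M$ and unconstrained inputs, another route to (ii) is the stationary density of a degenerate diffusion; see \cite{ichihara}. Lemma \ref{lem div} is a compactly supported form of the solvability behind the nonholonomic Moser theorem \cite{khesin}. Its algebraic proof, and the use of high-order jets in Lemma \ref{lem rank}, follow ideas of Gromov \cite{gromov} and Coron \cite{coron}. Lemma \ref{lem dwell} adapts the arguments of \cite{krener,lobry}.

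\textbf{Limitations}: Theorem \ref{thm main} is an existence result. It bounds neither the steering time nor the number of switches, and the signal depends on both endpoints. We do not claim that Assumptions \ref{as input} and \ref{as complete} are the weakest possible.

\section{FTS of Switched Systems}\label{sec switched}

\subsection{Controllability result}
We now suppose that the modes are given, and consider
\begin{equation}\label{switched}
\dot x(t)=f_{\sigma(t)}(x(t)),\qquad \sigma(t)\in\{1,\dots,N\},
\end{equation}
where $\sigma$ is piecewise constant. No stability property is required of any mode.

\begin{Theorem}\label{thm density}
Let $f_1,\dots,f_N$ be smooth and bracket generating on $M$. They form a controllable family if and only if there are smooth functions $\rho_1,\dots,\rho_N>0$ such that
\begin{equation}\label{eq density}
\sum_{i=1}^N\dv(\rho_if_i)=0,\quad \sum_{i=1}^N\int_M\rho_i\,(1+|f_i|)<\infty .
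\end{equation}
\end{Theorem}

\begin{proof}
If \eqref{eq density} holds, then $X=\sum_i\rho_if_i/\sum_i\rho_i$ is conservative. It is a convex combination of the modes with positive weights, so Theorem \ref{thm classical} applies.

Conversely, suppose that the family is controllable. For each $i$ and $z$, apply Lemma \ref{lem loop} with $F=f_i$, and collect the terms that belong to the same mode. This gives a nonnegative, compactly supported solution of \eqref{eq density} with $\rho_i(z)>0$. Choose countably many such solutions so that, for each $i$, their sets $\{\rho_i>0\}$ cover $M$. Their sum with sufficiently fast decreasing positive weights satisfies \eqref{eq density}.
\end{proof}

\begin{Remark}
The use of densities as dual counterparts of Lyapunov functions is due to Rantzer \cite{rantzer}. The equation in \eqref{eq density} is linear in the unknowns. By contrast, the switching designs of \cite{zhao,garg} contain products of unknown multipliers and unknown Lyapunov functions.
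\end{Remark}

\subsection{Finite-time stabilizing signals with a dwell time}
Let $M=\mathbb R^n$. As in \cite{garg}, the signal may depend on the initial state.

\begin{Definition}
The origin of a switched system is \textbf{globally FTS with dwell time $t_d$} if each initial state $x_0$ can be assigned a signal with finitely many switches, all of whose activation intervals are longer than $t_d$, so that the following hold. Every resulting solution reaches the origin in finite time and stays there, and $\sup_{t\geq0}|x(t)|\to0$ as $x_0\to0$, uniformly over these solutions.
\end{Definition}

\begin{Cor}\label{cor fts}
Let the smooth modes $f_1,\dots,f_N$ be controllable with dwell time $t_d$. Let $f_F$ be a continuous mode with $f_F(0)=0$. Suppose that, near the origin, a positive definite $C^1$ function $V_F$ satisfies $\dot V_F\leq-cV_F^\beta$ along $f_F$, with $c>0$ and $0<\beta<1$. Then the origin of the system with modes $f_1,\dots,f_N,f_F$ is globally FTS with dwell time $t_d$.

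Moreover, for each $\epsilon>0$, the signals can be chosen so that mode $F$ is active for a time at most $\epsilon$ before the state settles, and so that finitely many signals serve any compact set of initial states.
\end{Cor}

\begin{proof}
Let $\mathcal N$ be the part of $\{V_F<a\}$ that lies in a small ball around the origin. For small $a>0$, this set is open and forward invariant under $f_F$. Integrating the inequality for $V_F$, as in \cite{bhat}, shows that solutions starting in $\mathcal N$ settle within the time $a^{1-\beta}/(c(1-\beta))$. Choose $a$ so that this time is at most $\epsilon$. Assign the constant signal $F$ to the points of $\mathcal N$. This gives the stability requirement.

Every other state can be steered to the origin by $f_1,\dots,f_N$ with dwell time $t_d$. By continuous dependence, the same signal takes a neighborhood of that state into $\mathcal N$. Append mode $F$ to each of these signals, and pass to a locally finite refinement of the resulting cover.
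\end{proof}

The corollary applies with $t_d=0$ to bracket-generating modes that satisfy \eqref{eq density}. It applies with every $t_d$ to the two modes of Theorem \ref{thm main}(iv). Those two modes also serve for any other equilibrium at which a local FTS mode is available.

In \cite{garg}, the activation time of the FTS mode grows with the initial state, and global FTS requires the conditions to hold globally. Here the FTS mode is needed only locally and briefly, at the price of controllability of the remaining modes. Its existence is a hypothesis of the corollary.

\section{Examples}\label{sec examples}

\subsection{Example 1: the nonholonomic integrator}
Consider $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_1u_2$ on $\mathbb R^3$, with $g=(1,0,0)^T$. The feedback
\begin{equation}
u_1=-x_1x_2-(1+x_1^2)x_3,\qquad u_2=x_1^2-1
\end{equation}
resembles the Nos\'e--Hoover thermostat \cite{hoover}. Its closed loop $X$ satisfies
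\[
\dv X=x^TX=-x_2-2x_1x_3 .
\]
Hence $X$ is conservative, with density $e^{-|x|^2/2}$. It is complete, because $|x^TX|\leq|x|+|x|^2$. Furthermore,
\begin{align*}
[g,[g,X]]&=(-2x_3,\ 2,\ 6x_1)^T,\\
[g,[g,[g,X]]]&=(0,\ 0,\ 6)^T .
\end{align*}
Together with $g$, these vectors span $\mathbb R^3$ everywhere. By Theorem \ref{thm classical}, an arbitrarily small bang-bang term added to $u_1$ makes the closed loop controllable.

For any $a\neq0$, the field $X_2=X+a(1+x_1^2)g$ is the translate of $X$ by $a$ along the $x_3$-axis. It is therefore complete and conservative as well. By Lemma \ref{lem dwell} with $S=\mathbb R^3$, the two polynomial modes $X$ and $X_2$ are controllable with every dwell time.

\subsection{Example 2: a unicycle among obstacles}
Let $M\subset\mathbb R^2\times S^1$ be any connected open set of collision-free configurations of
\[
\dot\theta=u_1,\qquad \dot p=u_2\,(\cos\theta,\ \sin\theta)^T .
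\]
Choose a complete metric on $M$, and let $U(x)$ be defined by $|u|<1$ and $|G(x)u|<1$. Assumptions \ref{as rank}--\ref{as complete} hold with $g=\partial_\theta$, and the plant is controllable by (F2).

Theorem \ref{thm main}(iv) gives one smooth speed law and two smooth steering laws. Switching between the steering laws, as rarely as desired, takes the vehicle from any configuration in $M$ exactly to any other. No switching signal can cause a collision, since the speed is bounded in a complete metric.

\section{Conclusions and Future Work}\label{sec conclusions}
For smooth bracket-generating control-affine plants with open convex constraints, controllability is equivalent to the existence of a conservative closed loop. With a nowhere vanishing input field, one arbitrarily weak input then controls the plant. If finite escape is excluded as well, two fixed modes reach every target in finite time under every dwell time.

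Two questions remain open. The first is to estimate the steering time in terms of the dwell time and the input amplitude. The second is whether, for $n\geq3$, the conservative closed loop can be chosen to have a dense orbit. In that case, the switched input would need to be active only for an arbitrarily short cumulative time.

\appendices

\section{Proof of Theorem \ref{thm classical}}\label{app classical}
\begin{proof}
The local flow of $X$ preserves the finite measure $\nu$ with density $\rho$. Let $\ell_T(x)$ be the length of the trajectory from $x$ over the part of $[-T,T]$ on which it exists. By Fubini's theorem, $\int\ell_T\,d\nu\leq2T\int|X|\,d\nu<\infty$. Since the metric is complete, a curve of finite length stays in a compact set. Hence almost every trajectory is defined on $\mathbb R$. Poincar\'e's recurrence theorem gives the first claim.

Let $O$ be the interior of the set reachable from a given point under $\mathcal F$, and let $A=\overline O$. By (F1), $O$ is nonempty. Both $O$ and $A$ are forward invariant under the members of $\mathcal F$. Thus every outer normal $p$ at $x\in A$ is nonpositive on $\conv\mathcal F(x)$, and $A$ is forward invariant under $X$ by (F3).

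If $x\in O$ is recurrent and $t>0$, then $\phi_X^{-t}(x)=\lim_j\phi_X^{t_j-t}(x)\in A$. Such points are dense in $A$, so $A$ is also forward invariant under $-X$. Hence $p(X(x))=0$ for every outer normal. A linear function that attains its maximum over a convex set at a relative interior point is constant on that set. Therefore $p$ vanishes on $\mathcal F(x)$. By (F3) and (F2), $A=M$.

By (F1) for the reversed family, the states that can be steered to a given target contain a nonempty open set. This set meets $O$, which proves controllability.
\end{proof}

\section{Proof of Lemma \ref{lem loop}}\label{app loop}
\begin{proof}
Starting from $z$, follow $n$ arcs given by (F1). From their endpoint, follow $n$ further arcs given by (F1). Then steer to $\phi_F^{-t}(z)$ for a small $t>0$, and return to $z$ along $F$. This is a closed trajectory, with fields $F_1,\dots,F_L$ and durations $\tau^0\in(0,\infty)^L$.

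For $\theta=(x_0,\tau)$ near $\theta^0=(z,\tau^0)$, put $x_j=\phi_{F_j}^{\tau_j}(x_{j-1})$, and let $\Theta=\{\theta\;|\;x_L=x_0\}$. At $\theta^0$, the derivative of $x_L$ with respect to the first block $(\tau_1,\dots,\tau_n)$ is invertible. So is its derivative with respect to the second block $(\tau_{n+1},\dots,\tau_{2n})$. Hence $\Theta$ is a manifold near $\theta^0$. We claim that each map
\[
e_{j,s}:\Theta\to M,\qquad e_{j,s}(\theta)=\phi_{F_j}^{s\tau_j}(x_{j-1}),
\]
with $s\in[0,1]$, is a submersion at $\theta^0$.

If $j\leq n$, take any variation of $x_0$, keep the first block fixed, and vary the second block so as to preserve $x_L=x_0$ to first order. The variation of $e_{j,s}$ is then the image of that of $x_0$ under an isomorphism.

If $j>n$, prescribe any variation of $x_n$, and keep $\tau_{n+1},\dots,\tau_L$ fixed. This determines a variation of $x_L$, which we assign to $x_0$. Now vary the first block so as to produce the prescribed variation of $x_n$. The result is tangent to $\Theta$, and the variation of $e_{j,s}$ is the image of that of $x_n$ under an isomorphism. This proves the claim.

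By compactness, we can shrink $\Theta$ so that all the $e_{j,s}$, for $s$ in a neighborhood of $[0,1]$, are submersions into the domain of $F_j$. Let $\chi\geq0$ be a smooth density on $\Theta$, compactly supported and positive at $\theta^0$. Integration along the fibers of the submersion $(s,\theta)\mapsto(s,e_{j,s}(\theta))$ shows that the image of the measure $\tau_j\chi$ under $e_{j,s}$ has a density $r_j(s,x)$ that is smooth in $(s,x)$. This density is positive at $x=e_{j,s}(\theta^0)$.

Put $\rho_j(x)=\int_0^1r_j(s,x)\,ds$. This function is smooth and nonnegative, and it has compact support in the domain of $F_j$. Since $r_L(1,z)>0$, we have $\rho_L(z)>0$. For every smooth $\varphi$,
\begin{align*}
\sum_j\int_M\rho_j\,d\varphi(F_j)&=\int_\Theta\chi\sum_j\int_0^1\frac{d}{ds}\varphi(e_{j,s})\,ds\\
&=\int_\Theta\chi\,\big(\varphi(x_L)-\varphi(x_0)\big)=0 .
\end{align*}
Integration by parts gives \eqref{eq loop}.
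\end{proof}

\section{Proof of Lemma \ref{lem div}}\label{app div}
\begin{proof}
For a vector field $F$, define $D_Fa=\dv(aF)$ on $C_c^\infty(O)$. This operator is the Lie derivative on densities, so that
\[
D_{[F,F']}=D_FD_{F'}-D_{F'}D_F .
\]
Let $\mathcal R$ be the sum of the ranges of $D_f,D_{g_1},\dots,D_{g_m}$. By induction on the length, the range of $D_F$ lies in $\mathcal R$ for every iterated bracket $F$ of $f,g_1,\dots,g_m$.

Since $O$ is connected and $\int q=0$, de Rham's theorem with compact supports gives $q=\dv Y$ for a smooth field $Y$ with compact support in $O$. By Assumption \ref{as rank} and a partition of unity, $Y$ is a finite sum of fields $aF$, where $a\in C_c^\infty(O)$ and $F$ is one of these brackets. Hence $q\in\mathcal R$.
\end{proof}

\section{Proof of Lemma \ref{lem rank}}\label{app rank}
\begin{proof}
We work in a flow box, at a point $x=(y_0,w_0)$. For a vector field $F$, put $\tilde F=F-dy(F)g$, and let
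\[
F^{(j)}=\frac1{j!}\,\partial_y^j\tilde F(y_0,\cdot),
\]
which is a vector field in the variable $w$. For a finite family $\mathcal F$, replacing each member $F$ by $\tilde F$ does not change the module generated by $\mathcal F\cup\{g\}$. The fields $\tilde F$ are tangent to the slices $\{y=\text{const}\}$, and bracketing with $g$ is the derivation $\partial_y$. Consequently:
\begin{itemize}
\item[(A)] if $\mathcal F\cup\{g\}$ has step at most $r$ at $x$, then the fields $F^{(j)}$, with $F\in\mathcal F$ and $j<r$, have step at most $r$ at $w_0$;
\item[(B)] if the fields $F^{(j)}$, with $F\in\mathcal F$ and $j\geq0$, are bracket generating at $w_0$, then $\mathcal F\cup\{g\}$ is bracket generating at $x$.
\end{itemize}

(a) Suppose that points of $E$ accumulate at $x$ along the line $w=w_0$. Then all the fields $f^{(j)}$ and $g_i^{(j)}$ vanish at $w_0$, and so do all their brackets. This contradicts (A), because $n-1\geq1$.

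(b) By compactness, $f,g_1,\dots,g_m$ have step at most $r$ on $K$, for some $r$. The fields $J=\rho f+G\mu$ and $g_1,\dots,g_m$ generate the same module, which contains $g$. Put
\[
d=r\big((n+1)m+1\big)-1 .
\]
Write $P(y)=\sum_{N=0}^da_N(y-y_0)^N$ with $a_N\in\mathbb R^m$, and let $H=J+GP(y)$. Then
\begin{equation}\label{eq taylor}
H^{(N)}=J^{(N)}+\sum_{N'\leq N}\sum_{i=1}^ma_{N',i}\,g_i^{(N-N')},\quad N\leq d .
\end{equation}
For $1\leq l\leq n+1$ and $1\leq i\leq m$, put $N(l,i)=r((l-1)m+i)$. The \emph{$l$-th block} consists of the coefficients $a_N$ with $N(l,1)\leq N<N(l,m)+r$. Consider the fields
\begin{equation}\label{eq fields}
H^{(j)},\quad H^{(N(l,i)+j)},\qquad 0\leq j<r,\quad 1\leq i\leq m .
\end{equation}
Let $\Delta_l(x,a)$ be the sum of the squares of all determinants formed at $w_0$ by $n-1$ of their brackets of length at most $r$. This function is smooth in $(x,a)$, polynomial in $a$, and independent of the blocks after the $l$-th. By (B), $H$ and $g$ are bracket generating at $x$ as soon as one $\Delta_l(x,a)$ is nonzero.

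Fix $x\in K$ and all coefficients that precede the $l$-th block. We claim that $\Delta_l$ is a nonzero polynomial in that block. Set all entries of the block to zero, except for $a_{N(l,i),i}=t_i$, $i=1,\dots,m$. By \eqref{eq taylor}, the field $H^{(N(l,i)+j)}$ equals $t_ig_i^{(j)}$ plus a field that does not depend on $t_i,\dots,t_m$. Choosing $t_1,\dots,t_m$ successively large makes the $r$-jet of $H^{(N(l,i)+j)}/t_i$ at $w_0$ as close as desired to that of $g_i^{(j)}$.

Also by \eqref{eq taylor}, the fields $H^{(j)},g_i^{(j)}$ with $j<r$ have the same real linear span as the fields $J^{(j)},g_i^{(j)}$ with $j<r$. By (A), they have step at most $r$ at $w_0$. This is an open condition on $r$-jets. Hence the fields \eqref{eq fields} have step at most $r$ for our choice of the $t_i$, which proves the claim.

Now let $(x,a)$, with $x\in K$, be a common zero of $\Delta_1,\dots,\Delta_{n+1}$. By the claim, each $\Delta_l$ has a partial derivative $R_l$ in the variables of the $l$-th block, possibly of order zero, that vanishes at $(x,a)$ and has a nonzero gradient in that block. Since $R_l$ does not depend on later blocks, the differentials of $R_1,\dots,R_{n+1}$ are linearly independent at $(x,a)$.

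The common zeros with $x\in K$ therefore lie in finitely many submanifolds of codimension $n+1$ in the space of pairs $(x,a)$. Their dimension is one less than that of the space of polynomials. Their image under the smooth map $(x,a)\mapsto P$ is thus a null set, and every $P$ outside it has the required property.
\end{proof}

\section{Proof of Lemma \ref{lem dwell}}\label{app dwell}
\begin{proof}
Fix $t_d\geq0$, and write $\phi_i^t$ for the flow of $X_i$. Let $R(x)$ be the set reachable from $x$ by arcs that last longer than $t_d$. We first show that $R(x)$ has nonempty interior.

Let $W\subset R(x)$ be a nonempty submanifold of the largest possible dimension $p$. Replacing $W$ by $\phi_1^t(W)\cap S$ for a suitable $t>t_d$, we may assume that $W\subset S$. Suppose that $p<n$. Since $X_1,X_2$ are bracket generating on $S$, some $X_i$ fails to be tangent to $W$ at some point $z$. The map $(z',t)\mapsto\phi_i^t(z')$ on $W\times\mathbb R$ then has rank $p+1$ at $(z,t)$ for every $t$, because $\phi_i^t$ is a diffeomorphism that preserves $X_i$. Taking $t>t_d$ gives a submanifold of $R(x)$ of dimension $p+1$, a contradiction.

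Let $O$ be the interior of $R(x)$. Then $\phi_i^t(O)\subset O$ for $t>t_d$. If $z\in O$ is recurrent for $X_i$, then for every real $t$,
\[
\phi_i^t(z)=\lim_j\phi_i^{t+t_j}(z)\in\overline O .
\]
By Theorem \ref{thm classical}, such points are dense in $O$. Hence $\overline O$ is invariant under the group generated by the two flows. The orbit of any point $z$ under this group contains $R(z)$. It thus has an interior point, and so it is open. Since $M$ is connected, there is only one orbit, and $\overline O=M$.

The first part of the proof, with time reversed, shows that the states that can be steered to a given target with dwell time $t_d$ contain a nonempty open set. This set meets $O$. Concatenating the two signals completes the proof.
\end{proof}

\end{document}
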